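\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\dist}{dist}

\title{Identification and Minimax Estimation in Nonlinear Mendelian Randomization with a Binary Outcome and an Unknown Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear Mendelian randomization (MR) is often applied to binary outcomes. Logistic control function estimators assume that the first-stage residual captures all unmeasured confounding. When it does not, the link function becomes unknown. We determine how well the causal curve can then be estimated, up to scale and a linear term. The model is smooth and additive, with a linear first stage and risks bounded away from $0$ and $1$. It has one instrument of strength $\beta$, whose direct effect is a smooth function of its effect on the exposure, and one continuous covariate of strength $\gamma\ge0$ that acts only on the outcome. For a continuous instrument and smoothness $s>6$, the minimax $L^2$ error on an interior interval is of order
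\[
\min\Big\{1,\ n^{-s/(2s+1)}+\frac1{\sqrt n\,\beta}+\frac1{\sqrt n\,(\beta^{\kappa}+\gamma)}\Big\}.
\]
Here $\kappa=1$ if the link is known. If the remaining confounding is independent of the residual, then $\kappa=2$ for linear and $\kappa=3$ for nonlinear pleiotropy, under explicit nondegeneracy conditions that exclude turning points. If it may depend on the residual, $\beta^\kappa$ is replaced by $0$. Thus, without a covariate effect, independent remaining confounding turns the usual requirement $n\cdot\mathrm{PVE}\to\infty$ into $n\cdot\mathrm{PVE}^2\to\infty$ or $n\cdot\mathrm{PVE}^3\to\infty$, where PVE is the share of exposure variance explained by the instrument. Under weaker nondegeneracy conditions, these thresholds also give consistency for U-shaped curves and for weak instruments with at least $\kappa+1$ values. The lower bounds need only one unmeasured binary risk factor in a logistic model.
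\end{abstract}

\section{Introduction}

Mendelian randomization (MR) uses genetic variants as instrumental variables (IVs). Its nonlinear version asks whether the effect of an exposure accelerates, levels off or reverses. The usual tools compare linear MR estimates across strata \cite{burgess,staley,tian}. Wang, Huang and Jia \cite{whj} instead estimate the whole curve, by a spline regression that includes the first-stage residual as a control function. For continuous outcomes they also show that a nonlinear effect can be identified from a single pleiotropic IV.

All outcomes in their application are binary diseases. For this case their theory requires the confounding term to be an exact function of the first-stage residual, and they remark that the estimator may otherwise be inconsistent. The requirement generally fails in their structural model, because the residual contains exposure noise that is independent of the confounder. What is left of the confounder changes the link function, since the odds ratio is not collapsible. The resulting bias in a constant odds ratio is well documented \cite{cai,wan}. For a curve there is a further difficulty: curvature of the link can be mistaken for curvature of the causal effect.

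Existing theory does not say when the two can be separated. Binary-response control function methods with an unknown link use a linear index and valid IVs \cite{blundell,rothe}, or a linear index and a valid majority of IVs \cite{liguo}. Horowitz and Mammen \cite{hm} obtain optimal rates for the components of an additive model with an unknown link. They require the regressors to have a joint density, whereas here the exposure is a linear combination of the IV and the residual. Weak IVs have been studied in parametric discrete choice models \cite{frazier}, in additive triangular models with the identity link \cite{han}, and in nonparametric IV regression \cite{hls}. In the last of these, the boundary for consistency is still the classical strength $n^{-1/2}$ \cite{staiger}.

This study has two parts, both set in the smooth additive model of Section 2.1. The first gives conditions under which one pleiotropic IV identifies the curve up to scale and a linear term, although the link is unknown. When the remaining confounding is independent of the residual and there are no turning points, we give a necessary and sufficient condition for the IV to identify the link.

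The second part gives the minimax rate, without logarithmic factors, as a joint function of sample size, IV strength and covariate strength. Under nondegeneracy conditions and with no covariate effect, independent remaining confounding moves the critical IV strength from $n^{-1/2}$ to $n^{-1/4}$, even for a valid IV. Nonlinear pleiotropy moves it to $n^{-1/6}$. If the remaining confounding may depend on the residual, no strength is enough. In each case, a continuous covariate that acts additively on the outcome alone, and is at least as strong as the IV, restores the rate for a known link. Proofs are in the Supplementary Note.

\section{Methods}

\subsection{Model setting}

We observe $n$ independent copies of $(Z,C,X,Y)$: an IV, a covariate, a continuous exposure and a binary outcome. The structural model is
\begin{equation}\label{struct}
X=\beta Z+V,\qquad \logit P(Y=1\mid Z,C,V,e)=f(X)+\alpha(\beta Z)+g(C)+h(V)+e,
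\end{equation}
where $Z$, $C$ and $(V,e)$ are independent. The causal curve is $f$, and $\alpha$ is the direct (pleiotropic) effect of the IV. In the notation of \cite{whj}, $V=\delta_1$ and $h(V)+e=\delta_2$. Their binary-outcome theory is for $e=0$.

Write $t=\beta z$ and $v=x-t$. Put $G_v(y)=E\{\expit(y+e)\mid V=v\}$, and let $L(\cdot,v)$ be the inverse of $G_v$. The observable risk $p(t,c,x)$ then satisfies
\begin{equation}\label{model}
L\{p(t,c,x),v\}=w(t,c,x):=f(x)+\alpha(t)+g(c)+h(v).
\end{equation}
We work with \eqref{model} and allow any smooth increasing link, so liability-threshold models are also covered. There are four models:
\begin{center}
\begin{tabular}{clll}
\toprule
$\kappa$ & Remaining confounding & Link & Pleiotropy $\alpha$\\
\midrule
$1$ & $e=0$ & $L=\logit$ & any smooth function\\
$2$ & $e$ independent of $V$ & unknown $L(p)$ & linear\\
$3$ & $e$ independent of $V$ & unknown $L(p)$ & any smooth function\\
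$\infty$ & $e$ may depend on $V$ & unknown $L(p,v)$ & any smooth function\\
\bottomrule
\end{tabular}
\end{center}

Fix $s>6$, $\tau\in(0,1/2)$ and a constant $M\ge M_0(s,\tau)$, where $M_0$ is sufficiently large. Constants implied by $\lesssim$ and $\asymp$ depend only on $s,\tau,M$.

\emph{Design.} We assume $0<\beta\le1/4$, $Z,C\in[-1,1]$, $V\in[-2,2]$ and $\mathrm{Var}(Z)\ge1/M$. On these intervals, $C$ and $V$ have densities that are at least $1/M$ and have $C^2$ norm at most $M$. We call the IV \emph{continuous} if $Z$ also has such a density. The proportion of exposure variance explained by the IV is $\mathrm{PVE}\asymp\beta^2$. A study without a covariate is the case $g=0$, since an irrelevant $C$ can be simulated.

\emph{Parameters.} Let $\Theta_\kappa$ consist of all $\theta=(L,f,\alpha,g,h)$ in model $\kappa$ such that:
\begin{itemize}
\item $f,\alpha,g,h$ have H\"older $C^s$ norm at most $M$ on $[-3,3]$, and $g(0)=0$;
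\item $L$ has H\"older $C^{2s}$ norm at most $M$ on $[\tau,1-\tau]\times[-2,2]$, and $\partial_pL\ge1/M$;
\item \eqref{model} has a solution $p_\theta\in[\tau,1-\tau]$ whenever $|t|\le1/4$, $|c|\le1$ and $|v|\le2$.
\end{itemize}

\emph{Target.} With an unknown link, both sides of \eqref{model} can be multiplied by a positive constant. Since $x=t+v$, a linear term can also be moved from $f$ into $\alpha$ and $h$. We therefore study the \emph{shape} of $f$, meaning $f$ up to $f\mapsto Af+\ell$ with $A>0$ and $\ell$ affine. The shape determines whether the effect is linear, where it is convex or concave, and all ratios of curvatures. Put $I=[-1,1]$ and $J=[-1/2,1/2]$. Let $\dist(F)$ be the $L^2(J)$ distance from $F$ to the affine functions. The loss is
\[
d(\hat f,f)=\min_{M^{-2}\le A\le M^2}\dist(\hat f-Af).
\]

\subsection{Identifiability}

Three slopes govern the problem:
\[
w_1=f'(x)+\alpha'(t),\qquad w_2=f'(x)+h'(v),\qquad w_3=\alpha'(t)-h'(v).
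\]
On the link scale, these are the total genetic effect, the observational slope in the exposure, and the genetic association at fixed exposure. By a \emph{turning point} we mean a zero of one of them. As functions of $(t,x)$, define
\begin{equation}\label{gamma}
\Delta=w_1w_2w_3,\qquad N=w_3f''+w_2\alpha''-w_1h'',\qquad \Gamma=\Delta\,TN-N\,T\Delta,
\end{equation}
where $T=w_2\partial_t-w_3\partial_x$ differentiates along level curves of $w$. Let $\mathcal D=\{|t|\le\beta,\ |x-t|\le2\}$.

\begin{theorem}\label{ident}
Let the IV be continuous and $\theta\in\Theta_\kappa$. Allow as competitors all $C^4$ parameters of model $\kappa$ with $\partial_pL>0$.
\begin{enumerate}
\item[(i)] If $g$ is not constant, the shape of $f$ is identified in all four models.
\item[(ii)] Let $g=0$. The shape is identified in model $1$. It is identified in model $2$ if $w_1w_3\ne0$ on a dense subset of $\mathcal D$, and in model $3$ if $\Gamma\ne0$ on a dense subset of $\mathcal D$.
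\item[(iii)] In model $3$, let $g=0$ and $\Delta\ne0$ throughout $\mathcal D$. The link is identified on the range of $p$, up to an affine transformation, if and only if $\Gamma\not\equiv0$ on $\mathcal D$. In that case the shape is also identified.
\item[(iv)] In model $\infty$ with $g=0$, a linear and a strictly convex $f$ can give the same distribution of the data. This occurs within \eqref{struct}, with $\alpha=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is the familiar derivative-ratio argument \cite{horowitz}, with $C$ acting like a special regressor \cite{lewbel}. Parts (ii) and (iii) use the IV alone. In geometric terms, $t$, $v$, $x$ and $p$ define a planar $4$-web, and $\Gamma\equiv0$ is the classical case of maximal rank \cite{blaschke}. Our proof does not use that theory.
\end{remark}

\subsection{Estimation}

A weak IV magnifies low-frequency errors in the fitted risk. We therefore add to least squares a penalty that keeps smooth averages of the residuals at order $n^{-1/2}$. Asking one estimator to be optimal in both a strong and a weak norm is the plug-in idea of Bickel and Ritov \cite{bickel}.

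Let $Q=[-1,1]^3$, with coordinates $(z,c,x)$, and let $H^k$ denote the $L^2$ Sobolev space of order $k$. Define
\[
\mathcal G=\big\{m\cdot(\zeta\circ\omega):\ \|m\|_{C^2(Q)}\le1,\ \|\omega\|_{C^6(Q)}\le1,\ \|\zeta\|_{H^1(\mathbb R)}\le1\big\}.
\]
Write $P_nF=n^{-1}\sum_i1(X_i\in I)F(Z_i,C_i,X_i,Y_i)$ and $\varepsilon_n=n^{-s/(2s+1)}$.

In the first stage, let $\bar\beta$ be the least squares slope of $X$ on $Z$, truncated to $[0,1/4]$ and set to $0$ if undefined. In the second stage, put $q_{\theta,b}(z,c,x)=p_\theta(bz,c,x)$, and let $(\hat\theta,\hat b)$ minimize
\begin{equation}\label{est}
P_n(Y-q_{\theta,b})^2+n\varepsilon_n^2\Big[\sup_{F\in\mathcal G}\big|P_n\{(Y-q_{\theta,b})F\}\big|^2+(b-\bar\beta)^2\Big]
\end{equation}
over $\Theta_\kappa\times[0,1/4]$. The criterion is continuous on a compact set, so a measurable minimizer exists. The estimator $\hat f$ is the $f$-component of $\hat\theta$. It does not use the design distribution or the strengths of the IV and the covariate.

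For $\gamma\in[0,1]$, let $\Theta_\kappa(\gamma)$ be the set of $\theta\in\Theta_\kappa$ that satisfy the following conditions.
\begin{enumerate}
\item[(R1)] $g=\gamma g_1$, where $\|g_1\|_{C^s}\le M$ and $|g_1'(0)|\ge1/M$.
\item[(R2)] If $\kappa\in\{2,3\}$, then $|w_j(0,x)|\ge1/M$ for $j=1,2,3$ and all $x\in I$.
\item[(R3)] If $\kappa=3$, then $|\Gamma(0,x_0)|\ge1/M$ for some $x_0\in J$.
\end{enumerate}
The following theorem is our main result.

\begin{theorem}\label{rate}
Let the IV be continuous and $\kappa\in\{1,2,3,\infty\}$. With $\beta^\infty=0$ and $1/0=\infty$, put
\[
r_n=\min\Big\{1,\ n^{-s/(2s+1)}+\frac1{\sqrt n\,\beta}+\frac1{\sqrt n\,(\beta^{\kappa}+\gamma)}\Big\}.
\]
For all $n$, all $\beta\in(0,1/4]$ and all $\gamma\in[0,1]$,
\[
r_n\ \lesssim\ \inf_{\check f}\sup_{\theta\in\Theta_\kappa(\gamma)}E\,d(\check f,f)\ \le\ \sup_{\theta\in\Theta_\kappa(\gamma)}E\,d(\hat f,f)\ \lesssim\ r_n,
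\]
where the infimum is over all estimators. Without (R2) and (R3), the upper bound holds with $\beta^\kappa$ replaced by $0$.

The lower bound does not need a continuous IV. It holds within the logistic model \eqref{struct}, with $e$ taking at most two values given $V$. For $\kappa\ne3$ it holds even if $\alpha=0$ is known.
\end{theorem}

\begin{remark}
The three terms are the costs of smoothing, of separating $f$ from $h$, and of separating $f$ from the link. The last separation can use the covariate, or the Taylor expansion of the risk in $t$ up to order $\kappa$. The $\kappa$th Taylor coefficient is observed with error of order $n^{-1/2}\beta^{-\kappa}$. For fixed $\beta$ and $\kappa\le3$, the rate is that of an unconfounded one-dimensional regression.
\end{remark}

\subsection{Turning points and discrete instruments}

Condition (R2) excludes the nadir of a U-shaped curve, and the upper bound of Theorem \ref{rate} excludes genotype counts. Neither restriction is needed for consistency.

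\begin{theorem}\label{ushape}
Let $\kappa\in\{2,3\}$. Fix a design in which $Z$ has at least $\kappa+1$ support points, and fix $\theta\in\Theta_\kappa$ with $g=0$. Suppose that $w_1w_3$ (if $\kappa=2$) or $\Gamma$ (if $\kappa=3$) is nonzero on a dense subset of $\{0\}\times I$. If $\beta_n\to0$ and $n\beta_n^{2\kappa}\to\infty$, then $d(\hat f,f)\to0$ in probability.
\end{theorem}

\subsection{Causal inference}

The same thresholds decide whether nonlinearity can be detected at all.

\begin{theorem}\label{test}
Let the IV be continuous, and fix a sufficiently small $\rho>0$. In $\Theta_\kappa(\gamma_n)$ with IV strength $\beta_n$, consider $H_0:\dist(f)=0$ against $H_1:\dist(f)\ge\rho$. There are tests whose two error probabilities tend to zero uniformly if and only if
\[
n\beta_n^2\to\infty\quad\text{and}\quad n(\beta_n^\kappa+\gamma_n)^2\to\infty .
\]
In that case one may reject when $\dist(\hat f)>\rho/(2M^2)$.
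\end{theorem}

The difficulty is not caused by defining $f$ on a latent scale. When $\alpha=g=0$, the population risk under the intervention $X=x$ is $R(x)=E\expit\{f(x)+h(V)+e\}$, and this quantity does not depend on a choice of scale.

\begin{theorem}\label{risk}
Consider the members of $\Theta_2(0)$ that come from \eqref{struct} with a valid IV, $\alpha=0$. For each $x\in J$, every estimator $\check R$ satisfies
\[
\sup_\theta E|\check R-R(x)|\gtrsim\min\{1,\ n^{-1/2}\beta^{-2}\}.
\]
\end{theorem}

\section{Examples}

\subsection{A linear control function}

Let $g=0$, let $\alpha$ and $h$ be linear, and let $w_3\ne0$. Where $\Delta\ne0$, the ratio $N/\Delta=f''/(w_1w_2)$ depends only on $x$, and $\Gamma=-w_3\Delta^2\{f''/(w_1w_2)\}'$. The exceptional curves in Theorem \ref{ident}(iii) are therefore exactly those for which $f''/(w_1w_2)$ is constant.

Take $h(v)=v$ and $\alpha=0$. The curves $(x/3)^2$, $\sin x$ and $\exp(x/3)$ used in the simulations of \cite{whj} then have $\Gamma\ne0$ on a dense set, so Theorems \ref{ident}(ii) and \ref{ushape} apply to them. The curve $f(x)=x$ is exceptional. When $w$ is linear, $w^2$ is a sum of functions of $x$, $t$ and $v$. Replacing $L$ by $L+\eta L^2$ then gives an exactly equivalent member of model $3$ with curvature $2\eta w_1w_2$, of either sign.

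\subsection{What a valid instrument leaves undetermined}

Let $\alpha=g=0$ in model $2$, and suppose $w_2$ never vanishes. For any smooth $\lambda>0$, choose $\phi$ with $\phi'\{f(x)+h(x)\}=\lambda(x)$. Put
\[
\tilde L=\phi\circ L,\qquad \tilde f'=\lambda f',\qquad \tilde h=\phi\circ(f+h)-\tilde f .
\]
The two risk functions and their first $t$-derivatives agree at $t=0$, so the risks differ by $O(\beta^2)$. When $n\beta^4\to0$, the data cannot distinguish $f'$ from $\lambda f'$.

For orientation, $n=400{,}000$ and $\mathrm{PVE}=2\%$ give $n\cdot\mathrm{PVE}=8{,}000$, $n\cdot\mathrm{PVE}^2=160$ and $n\cdot\mathrm{PVE}^3=3.2$. These figures ignore constants and are not power calculations.

\section{Discussion}

The first-stage $F$ statistic is of order $n\cdot\mathrm{PVE}$. Our results show that a large value does not make the shape of a binary-outcome curve estimable. Without a covariate effect and below the thresholds of Theorem \ref{test}, a finding of nonlinearity cannot be uniformly reliable unless the link is assumed known. Nonlinear pleiotropy of size only $\beta^2$ is enough to move the threshold from $\kappa=2$ to $\kappa=3$.

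The results also suggest a remedy. A continuous covariate with $\gamma\gtrsim\beta$ removes the cost of the unknown link, even for U-shaped curves and for confounding whose distribution varies with $V$. The covariate need not be a confounder. It must, however, act additively on the link scale, and that assumption then carries the identification.

This study has several limitations. We assume a constant genetic effect on the exposure, one IV, an additive direct effect, and a covariate that does not affect the exposure. The constants depend on $\tau$, so the rare-disease limit is not covered. For $\kappa\in\{2,3\}$ without a covariate effect, we prove consistency at turning points and for discrete IVs, but not the exact rate. Finally, \eqref{est} is a nonconvex criterion that uses $s$ and $M$. It shows that the rate is attainable, and we have not studied it numerically.

\section{Conclusion}

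In the additive model studied here, one pleiotropic IV identifies the shape of a binary-outcome causal curve when the remaining confounding is independent of the first-stage residual and an explicit nondegeneracy condition holds. Theorem \ref{rate} gives the exact order of the statistical cost, and shows how much of it an outcome covariate removes.

\appendix
\renewcommand{\thesubsection}{S\arabic{subsection}}
\section*{Supplementary Note}
\setcounter{subsection}{0}

\subsection{Differential identities and proof of Theorem \ref{ident}}

Let $\theta$ be the true parameter and $\tilde\theta$ a competitor. Define
\begin{equation}\label{udef}
u(t,c,x)=\tilde L(p_\theta,v)-\tilde w=\phi(w,v)-\tilde w,\qquad \phi(\cdot,v)=\tilde L(\cdot,v)\circ L(\cdot,v)^{-1}.
\end{equation}
The two risks agree exactly where $u=0$. If both parameters are in $\Theta_\kappa$, the derivative $\phi'$ in the first argument lies in $[M^{-2},M^2]$.

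Put $D_1=\partial_t+\partial_x$, $D_2=\partial_x$ and $D_3=\partial_t$. These annihilate functions of $v$, $t$ and $x$, respectively. We have $D_jw=w_j$, and
\[
D_1D_2w=f'',\qquad D_1D_3w=\alpha'',\qquad D_2D_3w=-h'',\qquad D_{123}w=0,
\]
where $D_{123}=D_1D_2D_3$. In every model, $D_1u=\phi'w_1-\tilde w_1$ and $\partial_cu=\phi'g'-\tilde g'$. Hence, where $g'\ne0$,
\begin{equation}\label{cov}
\tilde w_1-\frac{\tilde g'}{g'}w_1=\frac{w_1}{g'}\partial_cu-D_1u,\qquad \frac{\tilde g'}{g'}=\phi'-\frac{\partial_cu}{g'}.
\end{equation}
For $\kappa\le3$, the function $\phi$ does not depend on $v$. The chain rule and $Tw=0$ give
\begin{align}
D_1D_2u&=w_1w_2\phi''(w)+f''\phi'(w)-\tilde f'',\label{i12}\\
D_1D_3u&=w_1w_3\phi''(w)+\alpha''\phi'(w)-\tilde\alpha'',\label{i13}\\
D_{123}u&=\Delta\phi'''(w)+N\phi''(w),\label{i123}\\
\Delta\,T(D_{123}u)-(T\Delta)D_{123}u&=\Gamma\phi''(w).\label{iT}
\end{align}

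\begin{proof}[Proof of Theorem \ref{ident}]
An observationally equivalent competitor has the same $\beta$, and $u=0$ on the support of the data.

(i) Fix $c$ with $g'(c)\ne0$. By \eqref{cov}, $\tilde w_1=Aw_1$ with $A=\tilde g'(c)/g'(c)>0$. Differentiating in $x$ gives $\tilde f''=Af''$.

(ii) In model $1$, $\phi$ is the identity. In models $2$ and $3$, \eqref{i13} and \eqref{iT} respectively give $\phi''(w)=0$ on a dense set, and so everywhere. Thus $\phi'$ is a constant $A>0$ on the interval $w(\mathcal D)$. Then \eqref{i12} gives $\tilde f''=Af''$.

(iii) Put $\Lambda=N/\Delta$, so that $\Gamma=\Delta^2T\Lambda$. If $\Gamma\not\equiv0$, then $\phi''(w)$ vanishes at some point by \eqref{iT}. By \eqref{i123}, it satisfies a homogeneous linear first-order equation along every segment in the convex set $\mathcal D$. So it vanishes everywhere, and we conclude as in (ii).

Now suppose $\Gamma\equiv0$. In the coordinates $(t,v)$, $\mathcal D$ is a rectangle on which the partial derivatives $w_1,w_2$ of $w$ do not vanish. The level sets of $w$ are therefore connected, and $\Lambda=\lambda(w)$ for some function $\lambda$. Restriction to the diagonal that joins the extreme values of $w$ shows that $\lambda\in C^4$. Choose $\phi$ with $\phi''=\exp(-\int\lambda)$ and $\phi'>0$. Then $D_{123}\phi(w)=0$, so $D_1D_2\phi(w)$ is a function $\tilde f''(x)$ of $x$ alone. The difference $\phi(w)-\tilde f(x)$ has zero mixed derivative on the rectangle, and hence equals $\tilde\alpha(t)+\tilde h(v)$. This is an equivalent parameter with link $\phi\circ L$, where $\phi$ is not affine.

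(iv) Take $\gamma=0$ in the last pair constructed in Section S4.
\end{proof}

\subsection{Accuracy of the fit in two norms}

Let $PF=E\{1(X\in I)F\}$, and put
\[
\|u\|_0=(Pu^2)^{1/2},\qquad \|u\|_*=\sup_{F\in\mathcal G}|P(uF)|.
\]
Functions of $(t,c,x)$ are evaluated at $t=\beta z$ in these norms and in integrals over $Q$. By the form of $\mathcal G$, we have $\|mu\|_*\lesssim\|m\|_{C^2}\|u\|_*$ and $\|u\|_*\lesssim P|u|$.

\begin{lemma}\label{fit}
Let $\theta\in\Theta_\kappa$, and define $u$ by \eqref{udef} with $\tilde\theta=\hat\theta$. Whether or not the IV is continuous,
\[
E\|u\|_0\lesssim\varepsilon_n,\qquad E\|u\|_*\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}
We use the following standard facts, where entropy means the logarithm of the $\delta$-covering number in the supremum norm.
\begin{enumerate}
\item[(a)] A ball of $C^r$ on a $k$-dimensional box has entropy $O(\delta^{-k/r})$ \cite[Theorem 2.7.1]{vw}. A ball of $H^1[-1,1]$ has entropy $O(\delta^{-1})$ \cite{birman}.
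\item[(b)] Suppose a uniformly bounded class has entropy $O(\delta^{-\varrho})$ with $\varrho<2$. Then $E\sup|(P_n-P)F|^2=O(1/n)$. For $n^{-1/(2+\varrho)}\le\delta\lesssim1$, the supremum of $|(P_n-P)F|$ over members with $\|F\|_0\le\delta$ has mean $O(n^{-1/2}\delta^{1-\varrho/2})$ \cite[Theorem 2.14.1 and Lemma 3.4.2]{vw}.
\end{enumerate}
Each $\zeta$ in the definition of $\mathcal G$ is H\"older of order $1/2$. Covering $m$ and $\zeta$ at radius $\delta$, and $\omega$ at radius $\delta^2$, shows that $\mathcal G$ has entropy $O(\delta^{-3/2})$.

Next, $E(\bar\beta-\beta)^2\lesssim1/n$. Indeed, the least squares slope is conditionally unbiased with variance $O(1/n)$ when the sample variance of $Z$ exceeds $1/(2M)$, and the opposite event has probability $O(1/n)$. Thus
\[
\nu_n=\sup_{\mathcal G}|(P_n-P)F|+\sup_{\mathcal G}|(P_n-P)YF|+|\bar\beta-\beta|\quad\text{satisfies}\quad E\nu_n^2\lesssim1/n.
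\]
Let $q_0$ be the true risk, let $q$ range over the candidates in \eqref{est}, and put $\mu(q)=\sup_{\mathcal G}|P_n\{(Y-q)F\}|$. The candidates are bounded in $C^2(Q)$, so uniformly in $q$,
\begin{equation}\label{mu}
\big|\mu(q)-\|q-q_0\|_*\big|\lesssim\nu_n .
\end{equation}

The map $(\theta,b)\mapsto q_{\theta,b}$ is Lipschitz in the supremum norm, so the candidates have entropy $O(\delta^{-1/s})$. Let $\ell_q=(Y-q)^2-(Y-q_0)^2$. Then $P\ell_q=\|q-q_0\|_0^2$ and $|\ell_q|\le2|q-q_0|$. Applying (b) on dyadic shells shows that
\[
\Omega_n=\sup_q\frac{|(P_n-P)\ell_q|}{\|q-q_0\|_0\vee\varepsilon_n}\quad\text{satisfies}\quad E\Omega_n\lesssim\sum_{j\ge0}n^{-1/2}(2^j\varepsilon_n)^{-1/(2s)}\lesssim\varepsilon_n .
\]
Put $\hat q=q_{\hat\theta,\hat b}$ and $U^2=\|\hat q-q_0\|_0^2+n\varepsilon_n^2\{\mu(\hat q)^2+(\hat b-\bar\beta)^2\}$. Comparing \eqref{est} at the minimizer and at the truth gives
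\[
U^2\lesssim|(P_n-P)\ell_{\hat q}|+n\varepsilon_n^2\nu_n^2 .
\]
Bounding the first term by $\Omega_n(U\vee\varepsilon_n)$ gives $U\lesssim\varepsilon_n+\Omega_n+\sqrt n\,\varepsilon_n\nu_n$, so $EU\lesssim\varepsilon_n$. Bounding it by its supremum over $q$ gives $EU^2\lesssim n^{-1/2}$. With \eqref{mu}, we obtain
\[
E\|\hat q-q_0\|_0\lesssim\varepsilon_n,\qquad E\big\{\|\hat q-q_0\|_*+\|\hat q-q_0\|_0^2+|\hat b-\beta|\big\}\lesssim n^{-1/2}.
\]
Finally, $\hat w(\hat bz,c,x)=\hat L(\hat q,x-\hat bz)$, so Taylor's formula gives
\[
u=\partial_p\hat L(q_0,x-\beta z)\,(q_0-\hat q)+O\big\{(q_0-\hat q)^2+|\hat b-\beta|\big\}.
\]
The first factor is bounded in $C^2(Q)$, and both claims follow.
\end{proof}

\subsection{A stability inequality}

The next lemma shows that weakness of the IV or the covariate multiplies only the weak norm.

\begin{lemma}\label{stab}
Let the IV be continuous and $\theta,\tilde\theta\in\Theta_\kappa$.
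\begin{enumerate}
\item[(i)] If $\theta$ satisfies (R1) with $\gamma>0$, then $d(\tilde f,f)\lesssim\|u\|_0+(\beta^{-1}+\gamma^{-1})\|u\|_*$.
\item[(ii)] If $\kappa\le3$ and $\theta$ satisfies (R2) and (R3), then $d(\tilde f,f)\lesssim\|u\|_0+\beta^{-\kappa}\|u\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $(Z,C,X)$ on $Q$ is bounded below and bounded in $C^2$. Dividing by it and rescaling $\omega$, we get
\begin{equation}\label{weak}
\Big|\int_Qu\,m\,\zeta(\omega)\Big|\lesssim\|u\|_*\|\zeta\|_{H^1}\qquad\text{whenever }\|m\|_{C^2}+\|\omega\|_{C^6}\lesssim1 .
\end{equation}
Functions in $H^k_0$ of an interval are extended by zero. On an interval $W$, the functions $\xi''$ with $\xi\in H_0^2(W)$ form the orthogonal complement of the affine functions. Therefore
\begin{equation}\label{dual}
\min_{\ell\text{ affine}}\|F-\ell\|_{L^2(W)}=\sup\Big\{\Big|\int F\xi''\Big|:\ \xi\in H_0^2(W),\ \|\xi''\|_{L^2}\le1\Big\}.
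\end{equation}
Below, $\xi$ always denotes such a function, so $\|\xi\|_{H^2}\lesssim1$.

Let $\epsilon_0>0$ be a small constant depending on $M$. Let $\psi$ be a smooth probability density with compact support in $(-\epsilon_0,\epsilon_0)$, and put $\Psi(z,c)=\psi(z)\psi(c)$. On $Q$ we have $\partial_t=\beta^{-1}\partial_z$.

\medskip\noindent\emph{Proof of (i).} On the support of $\psi$, $|g_1'|\ge1/(2M)$. Multiply the first identity in \eqref{cov} by $\Psi\xi'(x)$, with $\xi\in H^2_0(J)$, and integrate. The terms in $\alpha'$ and $\tilde\alpha'$ vanish because $\int\xi'=0$. With $A_1=\int\psi\,\tilde g'/g'$, integration by parts gives
\[
\int(\tilde f-A_1f)\xi''=\frac1\gamma\int_Qu\,w_1\psi(z)\Big(\frac{\psi}{g_1'}\Big)'(c)\,\xi'-\frac1\beta\int_Qu\,(\partial_z\Psi)\,\xi'-\int_Qu\,\Psi\xi'' .
\]
By \eqref{weak} and \eqref{dual}, $\dist(\tilde f-A_1f)$ satisfies the stated bound. The number $A=\frac12\int_Q\Psi\phi'$ lies in $[M^{-2},M^2]$. The second identity in \eqref{cov} and one integration by parts give $|A-A_1|\lesssim\gamma^{-1}\|u\|_*$. This proves (i).

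\medskip\noindent\emph{Proof of (ii).} Steps 1--3 concern $\kappa\in\{2,3\}$. Let $W=\{w(0,0,x):|x|\le3/4\}$. By (R2), we can choose $\epsilon_0$ so that for $|t|,|c|\le\epsilon_0$ the following hold. First, $|w_j|\ge1/(2M)$ for $x\in I$. Second, the monotone map $x\mapsto w(t,c,x)$ sends $J$ into $W$, and sends $(-7/8,7/8)$ onto a set containing $W$.

\medskip\noindent\emph{Step 1: integration by parts.} Let $D$ be $D_1D_3$ or $D_{123}$, and let $k$ be its order. Let $m(t,x)$ be bounded in $C^5$ for $|t|\le\epsilon_0$, and let $\zeta\in H_0^k(W)$. We claim that
\begin{equation}\label{parts}
\Big|\int_Q\Psi\,m\,\zeta(w)\,Du\Big|\lesssim\|\zeta\|_{H^k}\big(\|u\|_0+\beta^{-2}\|u\|_*\big).
\end{equation}
Move $D$ onto the other factors, whose product has compact support inside $Q$. A factor $\beta^{-1}$ arises only when $\partial_t$ falls on $\Psi$, and $D$ has degree two in $\partial_t$. The integral is therefore a sum of terms
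\[
\beta^{-i}\int_Qu\,m_{ij}\,\zeta^{(j)}(w),\qquad i\le2,\quad i+j\le k,\quad\|m_{ij}\|_{C^2}\lesssim1 .
\]
If $j<k$, use \eqref{weak}. If $j=k$, then $i=0$, and we use the Cauchy--Schwarz inequality and $|w_2|\gtrsim1$. This proves \eqref{parts}.

If $\zeta_0\in H_0^4(W)$ has bounded norm, then \eqref{weak} applies to every term. The same argument gives
\begin{equation}\label{parts2}
\Big|\int_Q(\partial_z\Psi)\,m\,\zeta_0(w)\,D_{123}u\Big|\lesssim\beta^{-2}\|u\|_* .
\end{equation}

\medskip\noindent\emph{Step 2: the link when $\kappa=2$.} Here $\alpha''=\tilde\alpha''=0$. By \eqref{i13} and the substitution $y=w(t,c,x)$,
\[
\int_W\phi''\xi=\int_Q\Psi\,\frac{|w_2|}{w_1w_3}\,\xi(w)\,D_1D_3u,\qquad\xi\in H_0^2(W).
\]
So \eqref{parts} and \eqref{dual} give, for $\kappa=2$,
\begin{equation}\label{link}
\min_{\ell\text{ affine}}\|\phi-\ell\|_{L^2(W)}\lesssim\|u\|_0+\beta^{-\kappa}\|u\|_* .
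\end{equation}

\medskip\noindent\emph{Step 3: the link when $\kappa=3$.} Write $\Lambda^\circ(t,c,y)$ for $N/\Delta$ in the coordinates $(t,c,y=w)$. At fixed $y$, the derivative in $t$ is $T/w_2$, so $\partial_t\Lambda^\circ=\Gamma/(w_2\Delta^2)$. For $y\in W$ define
\[
\bar\Lambda(y)=\iint\Psi\Lambda^\circ\,dz\,dc,\qquad \bar K(y)=\iint\Psi\,\partial_t\Lambda^\circ\,dz\,dc=-\frac1\beta\iint(\partial_z\Psi)\Lambda^\circ\,dz\,dc .
\]
Both are bounded in $C^2(W)$, uniformly in $\beta$. Put $y_0=w(0,0,x_0)$ and $\zeta_0(y)=\psi(y-y_0)$. By (R3), if $\epsilon_0$ is small, $\zeta_0$ is supported inside $W$. On its support $\bar K$ has one sign and $|\bar K|\gtrsim1$.

Divide \eqref{i123} by $\Delta$ and average at fixed $y$, first with weight $\Psi$ and then with weight $-\beta^{-1}\partial_z\Psi$. The second weight integrates to zero, which removes $\phi'''$. With $m=|w_2|/\Delta$, we get for every $\zeta\in H_0^3(W)$
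\begin{align}
\int_W\phi''(-\zeta'+\bar\Lambda\zeta)&=\int_Q\Psi\,m\,\zeta(w)\,D_{123}u,\label{av1}\\
\int_W\phi''\bar K\zeta_0&=-\frac1\beta\int_Q(\partial_z\Psi)\,m\,\zeta_0(w)\,D_{123}u.\label{av2}
\end{align}
Given $\xi\in H_0^2(W)$, let $y_-=\min W$ and put
\[
\mathcal E(y)=\exp\Big(-\int_{y_-}^y\bar\Lambda\Big),\qquad \lambda=\frac{\int_W\mathcal E\xi}{\int_W\mathcal E\bar K\zeta_0},\qquad \zeta(y)=-\frac1{\mathcal E(y)}\int_{y_-}^y\mathcal E\,(\xi-\lambda\bar K\zeta_0).
\]
Then
\[
\xi=-\zeta'+\bar\Lambda\zeta+\lambda\bar K\zeta_0 .
\]
The choice of $\lambda$ makes $\zeta$ vanish at both ends of $W$. The last equation then makes $\zeta'$ and $\zeta''$ vanish there. Thus $\zeta\in H_0^3(W)$ and $\|\zeta\|_{H^3}+|\lambda|\lesssim1$. Add \eqref{av1} to $\lambda$ times \eqref{av2}, and apply \eqref{parts} and \eqref{parts2}. This gives $|\int\phi''\xi|\lesssim\|u\|_0+\beta^{-3}\|u\|_*$, which proves \eqref{link} for $\kappa=3$.

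\medskip\noindent\emph{Step 4: from the link to the curve.} Let $Ay+A_0$ be the $L^2(W)$ projection of $\phi$ onto the affine functions, and put $\chi(y)=\phi(y)-Ay-A_0$. The slope $A$ is a weighted mean of $\phi'$, so $A\in[M^{-2},M^2]$. For $\kappa=1$, take $A=1$ and $\chi=0$. By \eqref{i12}, for $\xi\in H_0^2(J)$,
\[
\int(\tilde f-Af)\xi''=\int_Q\Psi\xi\,\{w_1w_2\chi''(w)+f''\chi'(w)\}-\int_Qu\,\{\beta^{-1}(\partial_z\Psi)\xi'+\Psi\xi''\}.
\]
In the first integral on the right, use $\chi^{(j+1)}(w)=w_2^{-1}\partial_x\{\chi^{(j)}(w)\}$ and integrate by parts in $x$ only. This bounds it by a constant times $\|\chi\|_{L^2(W)}$, with no power of $\beta$. The second integral is $O(\|u\|_0+\beta^{-1}\|u\|_*)$ by \eqref{weak}. Now \eqref{dual} and \eqref{link} prove (ii).
\end{proof}

\subsection{Least favorable pairs}

\begin{lemma}\label{pairs}
There is $\eta_0>0$ with the following property. For every $\kappa,\beta,\gamma$, every $\eta\in(0,\eta_0]$ and each $B\in\{\beta,\ \beta^\kappa+\gamma\}$, there are $\theta,\tilde\theta\in\Theta_\kappa(\gamma)$ such that
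\[
f\text{ is linear},\qquad\tilde f''\gtrsim\eta,\qquad|\logit p_\theta-\logit p_{\tilde\theta}|\lesssim\eta B
\]
on the support of the data. Both come from \eqref{struct}, with $e$ taking at most two values given $V$. Unless $\kappa=3$, both have $\alpha=0$.
\end{lemma}

\begin{proof}
Let $e=\log2$ with probability $\eta$ and $e=0$ otherwise. This is an unmeasured risk factor with prevalence $\eta$ and odds ratio $2$. Then
\[
\phi_\eta(y):=\logit E\expit(y+e)=y+\log\frac{1+\eta+2\exp y}{1+(2-\eta)\exp y}.
\]
The function $S_\eta=\phi_\eta''/\eta$ extends smoothly to $\eta=0$, where
\[
S_0(y)=\frac{(2\exp y-1)\exp y}{(1+2\exp y)^3}.
\]
Near $y=0$ we have $S_0>0$ and $(\log S_0)''<0$.

For a small constant $a>0$, let $h_\eta$ solve
\begin{equation}\label{ode}
h_\eta'(v)\,S_\eta\{y_\eta(v)\}=aS_\eta(0),\qquad y_\eta(v):=av+h_\eta(v),\qquad h_\eta(0)=0 .
\end{equation}
In the variable $av$ this equation is free of $a$. For small $a$ and $\eta_0$, the solution therefore exists on $[-3,3]$, stays near $0$, and is smooth in $(\eta,v)$. Let $\theta_\eta$ be the model \eqref{struct} with this $e$, independent of $V$, and with
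\[
f(x)=ax,\qquad\alpha=0,\qquad g(c)=\gamma ac,\qquad h=h_\eta .
\]
At $\theta_0$, the slopes $w_1=a$, $w_2=a+h_0'$ and $w_3=-h_0'$ do not vanish. Differentiating \eqref{ode} gives
\[
\frac N\Delta=\frac{h_0''}{h_0'(a+h_0')}=-(\log S_0)'\{y_0(v)\},\qquad \Gamma=\Delta^2a(a+h_0')\,(\log S_0)''\{y_0(v)\}\ne0 .
\]
All risks are near $1/2$. Hence, for $M\ge M_0$, the parameter $\theta_0$ and its small smooth perturbations with the same $g$ satisfy all the bounds and (R1)--(R3). Every parameter below is such a perturbation.

\medskip\noindent\emph{The case $B=\beta$.} Take $\theta=\theta_0$, and form $\tilde\theta$ by putting $\tilde f(x)=ax+\eta x^2$ and $\tilde h(v)=h_0(v)-\eta v^2$. Both have the logit link and lie in all four models. The log odds differ by $\eta(x^2-v^2)=O(\eta\beta)$. This pair also covers $B=\beta+\gamma$ when $\kappa=1$.

\medskip\noindent\emph{The case $B=\beta^\kappa+\gamma$ with $\kappa\in\{2,3\}$.} Take $\theta=\theta_\eta$. Let $\tilde\theta$ have $e=0$, the same $g$, and
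\[
\tilde f(x)=a\int_0^x\phi_\eta'\circ y_\eta,\qquad \tilde h=\phi_\eta\circ y_\eta-\tilde f,\qquad
\tilde\alpha(t)=\begin{cases}0,&\kappa=2,\\-\eta a^2S_\eta(0)t^2/2,&\kappa=3.\end{cases}
\]
Then $\tilde f''=\eta a(a+h_\eta')S_\eta(y_\eta)\gtrsim\eta$. The log odds differ by $u=\phi_\eta(w)-\tilde w$.

Set $c=0$. Since $\tilde h'=h_\eta'\,\phi_\eta'(y_\eta)$, we have $u=\partial_tu=0$ on $t=0$. If $\kappa=3$, then \eqref{i13} and \eqref{ode} also give, on $t=0$,
\[
\partial_t^2u=D_1D_3u=-a\,h_\eta'\,\eta S_\eta(y_\eta)-\tilde\alpha''=0 .
\]
Now $u$ is a smooth function of $(\eta,t,\gamma c,x)$ that vanishes identically when $\eta=0$. Taylor's formula gives $|u|\lesssim\eta(|t|^\kappa+\gamma)$.

\medskip\noindent\emph{The case $B=\gamma$ with $\kappa=\infty$.} Use the log odds
\[
\logit p_\theta=\phi_\eta\{ax+g(c)\}+h_0(v),\qquad \logit p_{\tilde\theta}=\phi_\eta(ax)+g(c)+h_0(v).
\]
They differ by $O(\eta\gamma)$, and coincide when $\gamma=0$. The second model has $e=0$ and $\tilde f(x)=\phi_\eta(ax)$, so $\tilde f''\gtrsim\eta$. The first has $f(x)=ax$, $h=h_0$ and the smooth link $L(p,v)=\phi_\eta^{-1}\{\logit p-h_0(v)\}+h_0(v)$.

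It remains to show that the first model comes from \eqref{struct}. With $r=\exp\{ax+g(c)\}$ and $H=\exp h_0(v)$,
\[
p_\theta=\frac{Hr(1+\eta+2r)}{1+(2-\eta)r+Hr(1+\eta+2r)}.
\]
The denominator is a convex quadratic in $r$. It equals $1$ at $r=0$ and $-\eta(1-\eta)/2$ at $r=-(1+\eta)/2$. So it has negative roots $-\lambda_1,-\lambda_2$ on opposite sides of $-(1+\eta)/2$. Partial fractions give
\[
p_\theta=\sum_{j=1}^2\pi_j\frac r{r+\lambda_j}=\sum_{j=1}^2\pi_j\expit\{ax+g(c)-\log\lambda_j\},\qquad\pi_j>0,\quad\pi_1+\pi_2=1,
\]
where $\pi_j$ and $\lambda_j$ depend only on $v$ and $\eta$. This is \eqref{struct} with a two-valued $e$ given $V$.
\end{proof}

\subsection{Proofs of Theorems \ref{rate}--\ref{risk}}

The two members of each pair in Lemma \ref{pairs} have the same design. The Kullback--Leibler divergence between their $n$-sample laws is therefore $\mathrm{KL}\lesssim n\eta^2B^2$. We use the fact that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ \cite[Chapter 2]{tsybakov}.

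\begin{proof}[Proof of Theorem \ref{rate}]
\emph{Upper bound.} Always $d(\hat f,f)\lesssim1$, which covers $\kappa=\infty$ with $\gamma=0$. Otherwise combine Lemma \ref{fit} with Lemma \ref{stab}(i) if $\gamma>\beta^\kappa$, and with Lemma \ref{stab}(ii) if $\gamma\le\beta^\kappa$. Lemma \ref{stab}(i) does not use (R2) or (R3), which gives the additional claim.

\emph{Lower bound.} In Lemma \ref{pairs}, take $\eta=\eta_0\min\{1,(\sqrt nB)^{-1}\}$, so that $\mathrm{KL}\lesssim1$. Since $f$ is linear, every $\check f$ satisfies
\[
d(\check f,f)+d(\check f,\tilde f)\ge M^{-2}\dist(\tilde f)\gtrsim\eta .
\]
The last step is \eqref{dual} with a fixed nonnegative $\xi$. The minimax risk is thus at least a constant times $\min\{1,(\sqrt nB)^{-1}\}$, for both values of $B$.

For the term $\varepsilon_n$, divide $J$ into $K\asymp n^{1/(2s+1)}$ equal intervals, with $K\ge8$. On each, place a rescaled smooth bump that is orthogonal to the affine functions and has height $a_0K^{-s}$, where $a_0$ is a small constant. For $\sigma\in\{0,1\}^K$, add the selected bumps to the curve of $\theta_0$ and call the result $f_\sigma$. These parameters have $e=\alpha=0$ and belong to every $\Theta_\kappa(\gamma)$.

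By the Varshamov--Gilbert bound, at least $2^{K/8}$ vectors $\sigma$ differ pairwise in at least $K/8$ places. For two of them and any $A,A'\ge M^{-2}$, orthogonality gives $\dist(Af_\sigma-A'f_{\sigma'})\gtrsim a_0K^{-s}$. The divergences are $O(a_0^2nK^{-2s})=O(a_0^2K)$. For small $a_0$, Fano's method \cite[Chapter 2]{tsybakov} gives a lower bound of order $K^{-s}\asymp\varepsilon_n$. The largest of the three lower bounds is of order $r_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ushape}]
By Lemma \ref{fit}, $\beta_n^{-\kappa}\|u\|_*\to0$ in probability. It suffices to show that $d(\tilde f_n,f)\to0$ for every deterministic sequence $\tilde\theta_n\in\Theta_\kappa$ with $\beta_n^{-\kappa}\|u_n\|_*\to0$. By the Arzel\`a--Ascoli theorem, any subsequence has a further subsequence along which $\tilde\theta_n\to\tilde\theta\in\Theta_\kappa$ and $u_n\to u$ in $C^6$.

Since $Z$ has at least $\kappa+1$ support points, there are polynomials $\pi_j$ with $E\{\pi_j(Z)Z^i\}=1(i=j)$ for $0\le i,j\le\kappa$. For smooth $F$ on $[-1,1]^2$, Taylor's formula gives
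\[
\iint F(c,x)\,E\{\pi_j(Z)u_n(\beta_nZ,c,x)\}\,dc\,dx=\frac{\beta_n^j}{j!}\iint F\,\partial_t^ju_n(0,c,x)\,dc\,dx+O(\beta_n^{\kappa+1}).
\]
Dividing by the densities of $C$ and $V$ shows that the left side is $O(\|u_n\|_*)$. Hence $\partial_t^ju=0$ on $\{t=0,\ x\in I\}$ for every $j\le\kappa$.

The left sides of \eqref{i13} and \eqref{iT} have orders two and three in $\partial_t$. So the one that belongs to model $\kappa$ vanishes on that set. By the density assumption, $\phi''=0$ on $w(0,0,I)$, and $\phi'$ is a constant $A\in[M^{-2},M^2]$ there. Now \eqref{i12} gives $\tilde f''=Af''$ on $I$. Thus $d(\tilde f_n,f)\to0$ along the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Under $H_0$, $\dist(\hat f)=d(\hat f,f)$. Under $H_1$, $\dist(\hat f)\ge M^{-2}\rho-d(\hat f,f)$. Sufficiency follows from Theorem \ref{rate} and Markov's inequality.

If either condition fails, $nB^2$ is bounded along a subsequence for one of the two values of $B$. Lemma \ref{pairs} with $\eta=\eta_0$ then gives a null and an alternative with bounded divergence, provided $\rho$ is small. The sum of the error probabilities stays bounded away from zero.
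\end{proof}

\begin{proof}[Proof of Theorem \ref{risk}]
Use the pair for $\kappa=2$, $\gamma=0$ and $B=\beta^2$. For $|x|,|v|\le2$, the log odds of the two interventional risks given $V=v$ differ by
\[
F(x,v)=\phi_\eta\{ax+h_\eta(v)\}-\tilde f(x)-\tilde h(v).
\]
On the diagonal $x=v$ we have $F=\partial_xF=0$. Everywhere, $\partial_x\partial_vF=\eta a\,h_\eta'(v)S_\eta\{ax+h_\eta(v)\}\gtrsim\eta$. Integrating twice gives $-F(x,v)\gtrsim\eta(x-v)^2$. Hence $\tilde R(x)-R(x)\gtrsim\eta\,\mathrm{Var}(V)\gtrsim\eta$. Take $\eta=\eta_0\min\{1,n^{-1/2}\beta^{-2}\}$ and apply the two-point bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{burgess} S. Burgess, N. M. Davies and S. G. Thompson. Instrumental variable analysis with a nonlinear exposure--outcome relationship. \emph{Epidemiology}, 25:877--885, 2014.
\bibitem{staley} J. R. Staley and S. Burgess. Semiparametric methods for estimation of a nonlinear exposure--outcome relationship using instrumental variables with application to Mendelian randomization. \emph{Genetic Epidemiology}, 41:341--352, 2017.
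\bibitem{tian} H. Tian, A. M. Mason, C. Liu and S. Burgess. Relaxing parametric assumptions for non-linear Mendelian randomization using a doubly-ranked stratification method. \emph{PLoS Genetics}, 19:e1010823, 2023.
\bibitem{whj} X. Wang, T. Huang and J. Jia. Causal estimation and inference in nonlinear Mendelian randomization studies. arXiv:2402.01121.
\bibitem{cai} B. Cai, D. S. Small and T. R. Ten Have. Two-stage instrumental variable methods for estimating the causal odds ratio: analysis of bias. \emph{Statistics in Medicine}, 30:1809--1824, 2011.
\bibitem{wan} F. Wan, D. Small and N. Mitra. A general approach to evaluating the bias of 2-stage instrumental variable estimators. \emph{Statistics in Medicine}, 37:1997--2015, 2018.
\bibitem{blundell} R. W. Blundell and J. L. Powell. Endogeneity in semiparametric binary response models. \emph{Review of Economic Studies}, 71:655--679, 2004.
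\bibitem{rothe} C. Rothe. Semiparametric estimation of binary response models with endogenous regressors. \emph{Journal of Econometrics}, 153:51--64, 2009.
\bibitem{liguo} S. Li and Z. Guo. Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.
\bibitem{hm} J. L. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Annals of Statistics}, 35:2589--2619, 2007.
\bibitem{frazier} D. T. Frazier, E. Renault, L. Zhang and X. Zhao. Weak identification in discrete choice models. arXiv:2011.06753.
\bibitem{han} S. Han. Nonparametric estimation of triangular simultaneous equations models under weak identification. \emph{Quantitative Economics}, 11:161--202, 2020.
\bibitem{hls} S. Han, S. Lane and S. Sokullu. Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.
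\bibitem{staiger} D. Staiger and J. H. Stock. Instrumental variables regression with weak instruments. \emph{Econometrica}, 65:557--586, 1997.
\bibitem{horowitz} J. L. Horowitz. Nonparametric estimation of a generalized additive model with an unknown link function. \emph{Econometrica}, 69:499--513, 2001.
\bibitem{lewbel} A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics}, 97:145--177, 2000.
\bibitem{blaschke} W. Blaschke and G. Bol. \emph{Geometrie der Gewebe}. Springer, 1938.
\bibitem{bickel} P. J. Bickel and Y. Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics}, 31:1033--1053, 2003.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{birman} M. S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2:295--317, 1967.
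\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
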